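# Re-scale boosting with negative shrinkage degrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Re-scale boosting (RBoosting) multiplies the current ensemble by $1-\alpha_k$ before each line search, and the shrinkage degree $\alpha_k$ is customarily positive. We ask which degrees give the fastest convergence on a fixed training sample, for the exponential and logistic losses. The difficult samples are the partially separable ones, where boosting has a known $1/k$ barrier. We show that shrinking cannot cross this barrier, and that the recommended degree $3/(k+3)$ has the slower exact rate $(\log k)/k$. Negative degrees remove the barrier. If the ensemble is doubled at rounds $2,4,8,\dots$, the best iterate converges geometrically on every sample. For AdaBoost with a known horizon, one multiplication suffices. We also prove that $(k\log k)^{-2}$ is the optimal rate that can hold at all rounds, that fitting the degree greedily gives only $1/(k\log^2k)$, and that a simple series test decides which negative schedules are safe.

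## I. Introduction

Many classification procedures minimize a convex empirical risk over the span of a dictionary of weak learners. Boosting does so with one weak learner and one line search per round [3], [4], so its convergence rate determines both the training time and the size of the ensemble.

For the exponential and logistic losses, this rate depends on the sample. It is geometric if the dictionary separates the sample, and also if the risk has a minimizer [3], [5], [7]. We call the remaining samples *mixed*. Mukherjee, Rudin and Schapire [6] and Telgarsky [7] proved that boosting has error $O(1/k)$ after $k$ rounds on these samples, and that this order cannot be improved.

Lin, Wang and Xu [1] introduced RBoosting to speed boosting up. For $\alpha_k=3/(k+3)$, they give a bound of order $(\|h\|_1^2+\log k)/k$ on the excess risk over any comparison function $h$, and they leave the choice of $\alpha_k$ open. Xu et al. [2] studied that choice for the square loss. Comparison bounds do not identify the rate on a mixed sample, because $\|h\|_1$ must grow like $\log k$ there. This suggests the following question.

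*On a given training sample, which shrinkage degrees make RBoosting converge fastest, and in particular what should their sign be?*

The table summarizes our answer for mixed samples. The upper bounds in the last two rows hold on all samples, with schedules that do not depend on the data. The lower bounds use the nondegeneracy assumptions of Section III.

| Shrinkage degree | Error after $k$ rounds |
|---|---|
| any $\alpha_k\in[0,1]$ | at least $c/k$ |
| $\alpha_k=3/(k+3)$ | $\asymp(\log k)/k$ |
| best real $\alpha_k$ in each round | $\asymp 1/(k\log^2k)$ |
| $\alpha_k=-2/((k+1)\log(k+1))$ | $O((k\log k)^{-2})$, optimal as a bound for all rounds |
| $\alpha_k=-1$ at $k=2,4,8,\dots$, otherwise $0$ | $O(e^{-ck})$ for the best iterate |

Section II describes the algorithm and related methods. Section III states the results, and Section IV works out an example. Sections V–VII contain the proofs, and Section VIII discusses the scope of the results.

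## II. Re-scale boosting with signed degrees

Fix a sample $(X_i,Y_i)_{i=1}^m$ with $Y_i\in\{-1,1\}$. We identify a function $f$ with its margin vector $z=(Y_if(X_i))_{i=1}^m$. The dictionary is then a finite set $S=-S\subset[-1,1]^m$, and we write $V=\mathrm{Span}(S)$. Let $\ell(t)$ be $e^{-t}$ or $\log(1+e^{-t})$, and put
$$
R(z)=\sum_{i=1}^m\ell(z_i),\qquad R^*=\inf_VR,\qquad E(z)=R(z)-R^*.
$$
Thus $R$ is $m$ times the empirical risk. The following is Algorithm 2 of [1], with real degrees allowed.

> **Algorithm 1 (RBoosting).**
>
> *Step 1 (Initialization).* Take $z_0\in V$ and real numbers $\alpha_1,\alpha_2,\dots$.
>
> *Step 2 (Projection of gradient).* Choose $g_k\in S$ maximizing $-\langle\nabla R(z_{k-1}),g\rangle$, breaking ties arbitrarily.
>
> *Step 3 (Line search).* Set $z_k=(1-\alpha_k)z_{k-1}+\beta_kg_k$, with $\beta_k\in\mathbb R$ minimizing $R(z_k)$.
>
> *Step 4 (Iteration).* Perform Steps 2 and 3 for $k=1,2,\dots$.

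Ordinary boosting is the case $\alpha_k\equiv0$. We write $E_k=E(z_k)$.

We use the decomposition of the sample from [6], [7]. Let $N$ be the set of indices $i$ for which some nonnegative vector $w\in V$ has $w_i>0$. Its complement $H$ is the *hard core*. The sample is mixed when $H$ and $N$ are both nonempty. Write $z_H$ for the restriction of $z$ to $H$, and $V_H=\{z_H:z\in V\}$. The loss on $H$ has a unique minimizer $z^*\in V_H$ (Lemma 1).

To approach $R^*$, an algorithm must bring $z_H$ to $z^*$ while sending the margins on $N$ to infinity. The hard core keeps the line searches short, so ordinary boosting raises those margins only logarithmically. Doubling the ensemble doubles them at once. It also displaces $z_H$, but the displacement is bounded, and later rounds repair it geometrically at a bounded cost in margin. A multiplicative gain then outweighs an additive loss.

Several earlier methods are related. AdaBoost.S [6] fits a scale factor in $[0,1]$. The greedy algorithm with free relaxation (GAFR) [8] and the rescaled greedy algorithm [9] fit an unrestricted factor. For smooth losses, their guarantees have the form $\|h\|_1^2/k$. A bound of the form $\|h\|^2/k^2$, as proved for momentum variants [14], would give $(\log k)^2/k^2$ on a mixed sample. Interior-point methods handle unattained infima with logarithmic dependence on the accuracy [15], but they solve linear systems.

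Enlarging the iterate has also been used before. Wang, Min and Wu [10] do so to accelerate Euclidean margin maximization on separable data, where there is no hard core. Growing step sizes serve a similar purpose on such data [11]. Our product of scale factors acts like the inverse temperature in annealed Sinkhorn iterations [12], and alternating one long move with many short ones is the principle of ravine methods [13]. To our knowledge, geometric convergence on every sample was not known for a boosting method with one weak learner and one line search per round.

## III. Theoretical behaviors

Below, $c$ and $C$ denote positive constants that may depend on the sample and on the run, but not on $k$. The notation $a_k\asymp b_k$ means $cb_k\le a_k\le Cb_k$ for large $k$. The first assumption is in force throughout.

**Assumption 1.** Every $g\in S$ has a positive entry and a negative entry.

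This ensures that Step 3 has a unique solution. The next two assumptions are used only for lower bounds and exact orders.

**Assumption 2.** The sample is mixed, and $g_H\ne0$ for all $g\in S$.

**Assumption 3.** The sample is mixed, and $z^*$ and $g_H$ are linearly independent for each $g\in S$.

For $\{-1,1\}$-valued learners, every mixed sample satisfies Assumption 2. It also satisfies Assumption 3 as soon as the numbers $|z_i^*|$ are not all equal. For instance, take three learners and their negatives, with margins
$$
(1,-1,1),\ (1,-1,1),\ (-1,1,-1),\ (1,-1,-1),\ (-1,1,1),\ (1,1,1)
$$
on six examples. The first five examples form $H$, and $z^*=(t,t,-t,0,0)$ with $t>0$.

Mixed samples arise easily. With decision stumps and constants, a nonseparable sample is mixed whenever some feature attains its maximum at only one example.

We begin with negative degrees. Let
$$
\Pi_k=\prod_{j=1}^k(1-\alpha_j),\qquad \Pi_0=1.
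$$
The first theorem determines how fast $\Pi_k$ may grow.

**Theorem 1.** *Let $\alpha_k\le0$ for all $k$. If $\sum_k1/\Pi_k=\infty$, then $\liminf_kE_k=0$ for every sample, dictionary and $z_0$. If $\sum_k1/\Pi_k<\infty$, then for the exponential loss there are a sample of size three, a dictionary and a $z_0$ for which $E_k\to\infty$.*

A mild regularity condition turns this convergence into a rate.

**Theorem 2.** *Suppose that $\alpha_k\le0$, $\sum_k1/\Pi_k=\infty$, and $\Pi_{2k}\le K\Pi_k$ for some $K$ and all $k\ge1$. For every sample, dictionary and $z_0$, there is $\rho\in(0,1)$ such that*
$$
E_k\le Ce^{-c\min\{k,\Pi_k\}}+C\Big(\sum_{j=1}^k\rho^{k-j}|\alpha_j|\Big)^2 .
$$

The first term benefits from all past re-scalings, while the second pays essentially for recent ones only. Rare re-scalings are therefore very effective.

**Corollary 1.** *Let $\alpha_k=-1$ for $k=2,4,8,\dots$ and $\alpha_k=0$ otherwise. Then $E_k\le Ce^{-c(k-2^j)}$ for $2^j\le k<2^{j+1}$. In particular, on every sample,*
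$$
\min_{i\le k}E_i\le Ce^{-ck}.
$$

Indeed, here $k/2<\Pi_k\le k$ and $\Pi_{2k}=2\Pi_k$. The last bound is achieved at the latest round of the form $2^j-1$. Thus accuracy $\delta$ takes $O(\log(1/\delta))$ rounds, in place of the $\Theta(1/\delta)$ rounds of [6], [7].

The risk may jump at a doubling. A guarantee at every round requires spreading the re-scaling out. The next schedule has $\Pi_k\asymp\log^2k$, so the first term in Theorem 2 decays faster than every power of $k$.

**Corollary 2.** *If $\alpha_k=-2/((k+1)\log(k+1))$, then $E_k\le C(k\log k)^{-2}$ for $k\ge2$ on every sample.*

This order is optimal, including the logarithm.

**Theorem 3.** *Under Assumption 3, every sequence of real degrees, even one chosen from the data, satisfies*
$$
\limsup_{k\to\infty}\,(k\log k)^2E_k>0 .
$$

For AdaBoost with a known horizon, all the doublings can be merged into one multiplication, and the rate becomes explicit. For the exponential loss, let $p_i=e^{-z_i^*}/R^*$ on $H$, let $\langle w,w'\rangle_p=\sum_{i\in H}p_iw_iw'_i$, and set
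$$
\gamma_H=\min_{w\in V_H,\ \|w\|_p=1}\ \max_{g\in S}\,\langle w,g_H\rangle_p .
$$
When $V_H\neq\{0\}$, this number lies in $(0,1]$, since the vectors $g_H$ span $V_H$.

**Theorem 4.** *Consider the exponential loss, $S\subset\{-1,1\}^m$, a mixed sample and a fixed $z_0$. Given a horizon $n$, let $1-\alpha_k=n/\sqrt{\log n}$ at $k=\lceil\sqrt n\rceil$, and let $\alpha_k=0$ at all other rounds. The error $E^{(n)}$ after $n$ rounds satisfies*
$$
\limsup_{n\to\infty}\,(E^{(n)})^{1/n}\le1-\gamma_H^2 .
$$

The bound depends only on the hard core. The examples in $N$, which cause the $1/k$ barrier, do not enter it.

We next turn to the customary sign.

**Theorem 5.** *Suppose that Assumption 2 holds and $\alpha_k\in[0,1]$ for all $k$. Then $E_k\ge c/k$ for $k\ge1$. If in addition $\alpha_k\asymp k^{-q}$ with $0<q\le1$, then*
$$
E_k\asymp k^{-q}\log k .
$$

So on every such sample, the schedule $3/(k+3)$ of [1] is eventually slower than ordinary boosting, by a factor of order $\log k$.

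Finally, one could let the data choose the degree, as GAFR does.

**Theorem 6.** *Suppose that Assumption 3 holds and that, in each round, $(\alpha_k,\beta_k)$ minimizes $R((1-\alpha)z_{k-1}+\beta g_k)$ over $\mathbb R^2$. Then*
$$
E_k\asymp\frac1{k\log^2k}.
$$

The hypothesis includes the existence of these minimizers, which is automatic once the error is small. The greedy degree is therefore exponentially worse than the fixed schedule of Corollary 1. A polynomial advantage of fixed schedules over line search is known for Frank–Wolfe methods [16].

## IV. A numerical illustration

Consider the exponential loss on Schapire's three-point sample, which is used for the lower bounds in [6], [7]. The dictionary consists of $\pm(1,-1,1)$ and $\pm(-1,1,1)$. Thus $z=(w,-w,s)$ and $R=2\cosh w+e^{-s}$.

By symmetry, assume that $w\ge0$ and that Step 2 selects $(-1,1,1)$. Put $\theta=1-\alpha$ and $t=s+|w|$. Step 3 gives $\beta=\theta w+\frac12\log(1+e^{-\theta t})$, so the new value of $t$ is $\log(1+e^{\theta t})$. Starting from $z_0=0$, the numbers $x_k=e^{t_k}$ satisfy
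$$
x_0=1,\qquad x_k=x_{k-1}^{1-\alpha_k}+1,\qquad E_k=2\sqrt{\frac{x_k}{x_k-1}}-2\quad(k\ge1).
$$
This recurrence gives the following errors.

| $k$ | 3 | 7 | 15 | 31 |
|---|---|---|---|---|
| $\alpha_k=3/(k+3)$ | 0.57 | 0.42 | 0.29 | 0.19 |
| AdaBoost | 0.31 | 0.14 | 0.066 | 0.032 |
| doubling at $2,4,8,\dots$ | 0.19 | 0.025 | $6.2\cdot10^{-4}$ | $3.9\cdot10^{-7}$ |

This sample is unusually favorable, because $z^*=0$ is unchanged by re-scaling. Taking $\alpha_k\equiv-1$ even gives doubly exponential convergence here, so Assumption 3 cannot be dropped from Theorem 3.

## V. Three lemmas

Let $\|\cdot\|$ be the maximum norm and $D_L=\{z\in V:R(z)\le L\}$. For $z\in V$ define
$$
A=\sum_{i\in H}\ell(z_i)-R^*,\qquad u=\sqrt A,\qquad \varepsilon=\sum_{i\in N}\ell(z_i),\qquad s=-\log\varepsilon,
$$
and $G=\max_{g\in S}|\langle\nabla R,g\rangle|$. Then $E=u^2+\varepsilon$. Statements about $s$ are omitted when $N=\emptyset$. Subscripts and accents indicate the point of evaluation; for example, $\tilde u=u(\tilde z)$.

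Both losses satisfy
$$
0<\ell''(t)\le-\ell'(t)\le\ell(t)\le e^{-t},\tag{1}
$$
and, on each half-line $[-T,\infty)$,
$$
-\ell'(t)\ge ce^{-t},\qquad |t\ell'(t)/\ell(t)-\log\ell(t)|\le C.\tag{2}
$$
By (1), $|\langle\nabla\varepsilon,g\rangle|\le\varepsilon$ for $g\in S$, and $s$ is 1-Lipschitz.

We also use two facts about a convex function of one variable that has slope $d$ at a given point. If its second derivative is at most $M$ between that point and the minimizer, then minimizing gains at least $d^2/(2M)$. If the second derivative is at least $\mu$ there, then the minimizer is within distance $|d|/\mu$.

The first lemma is a form of the decomposition in [6], [7]. We include a proof.

**Lemma 1.**

*(i) There is $v\in V$ with $v_H=0$ and $v_i\ge1$ on $N$. If $H\ne\emptyset$, then $\|z_H\|\le C\max_{i\in H}(-z_i)$ for all $z\in V$. The minimizer $z^*$ exists and is unique, and $R^*=\sum_{i\in H}\ell(z_i^*)$.*

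*(ii) On each set $\{A\le L\}$, the vector $z_H$ is bounded, $u$ is a Lipschitz function of $z_H$, and, uniformly,*
$$
u\asymp\|z_H-z^*\|\asymp\max_{g\in S}|\langle\nabla A,g\rangle|,\qquad |\langle\nabla A,w\rangle|\le Cu\|w_H\|\quad(w\in V).
$$

*(iii) Uniformly on $D_L$, $G\asymp u+\varepsilon$.*

*Proof.* (i) Add the vectors that witness membership in $N$, and multiply by a constant. The result $v$ is nonnegative, so it vanishes on $H$. If $z_H\ge0$, then $z+tv\ge0$ for large $t$, and hence $z_H=0$. Compactness of the unit sphere of $V_H$ gives the inequality. The loss on $H$ is therefore coercive and strictly convex on $V_H$. Finally, adding $tv$ with $t\to\infty$ sends $\varepsilon$ to zero without changing $z_H$.

(ii) By (i), $z_H$ ranges over a compact convex set, on which the Hessian is bounded above and below. Since the $g_H$ span $V_H$, the displayed estimates follow from strong convexity and smoothness. The last of them bounds the derivative of $\sqrt A$.

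(iii) Part (ii) gives $cu-\varepsilon\le G\le Cu+\varepsilon$. Margins are bounded below on $D_L$, so (1) and (2) give $G\ge c|\langle\nabla R,v\rangle|\ge c\varepsilon$. Combine the two lower bounds. ∎

In the next two lemmas, $z\in D_L$, $-b_0\le\alpha\le1$ with $b_0\ge0$, and $\tilde z=(1-\alpha)z$. The constants depend on $L$ and $b_0$, but not on $z$ or $\alpha$.

**Lemma 2.** *We have $\tilde z\in D_{L'}$ for a constant $L'$, and*
$$
|\tilde u-u|+|\tilde\varepsilon-\varepsilon|+\|\nabla R(\tilde z)-\nabla R(z)\|\le C|\alpha|,
$$
$$
|\langle\nabla s(z),z\rangle-s|\le C,\qquad|\tilde s-(1-\alpha)s|\le C|\alpha|.
$$

*Proof.* The coordinates of all points $tz$ with $0\le t\le1+b_0$ lie in a fixed half-line $[-T,\infty)$. This gives $L'$, and Lemma 1(ii) gives the estimate for $u$.

On that half-line, $\ell(x)$, $\ell'(x)$, $x\ell'(x)$ and $x\ell''(x)$ are bounded. The estimates for $\varepsilon$ and $\nabla R$ follow by differentiating in $t$ when $\alpha\le1/2$, and from boundedness when $\alpha>1/2$.

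Put $\pi_i=\ell(z_i)/\varepsilon$ for $i\in N$. By (2),
$$
\langle\nabla s,z\rangle=-\sum_{i\in N}\pi_i\log\ell(z_i)+O(1)=s-\sum_{i\in N}\pi_i\log\pi_i+O(1)=s+O(1).
$$
Applied at $tz$, this gives $\frac d{dt}\big(s(tz)/t\big)=O(t^{-2})$. Integrate between $1$ and $1-\alpha$, and multiply by $1-\alpha$. The case $\alpha=1$ follows by continuity. ∎

**Lemma 3.** *Let $z^+=\tilde z+\beta g$ be the result of one round from $z$. There is a constant $\rho\in(0,1)$ such that*
$$
u^+\le\rho u+C(\varepsilon+|\alpha|),\tag{3}
$$
$$
s^+\ge(1-\alpha)s-C(u+\varepsilon+|\alpha|),\tag{4}
$$
$$
E^+\le\tilde E-c(u+\varepsilon)^2+C\alpha^2.\tag{5}
$$
*Under Assumption 2, we also have*
$$
s^+\le(1-\alpha)s+C(u+\varepsilon+|\alpha|).\tag{6}
$$

*Proof.* Let $d=|\langle\nabla R(\tilde z),g\rangle|$. Lemma 2 gives $|d-G(z)|\le C|\alpha|$. The segment from $\tilde z$ to $z^+$ lies in $D_{L'}$, where the second derivative of $R$ along $g$ is at most $L'$. The line search thus gains at least $d^2/(2L')$, and Lemma 1(iii) gives (5).

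Suppose first that $g_H=0$. Then $G(z)\le\varepsilon$, so $u\le C\varepsilon$. Moreover, $u^+=\tilde u$ and $s^+\ge\tilde s$. Lemma 2 gives (3) and (4).

Now suppose that $g_H\ne0$. The second derivative of $A$ along $g$ is at least $c$ on $\{A\le L'\}$, so
$$
|\beta|\le Cd\le C(u+\varepsilon+|\alpha|).
$$
Since $|s^+-\tilde s|\le|\beta|$, Lemma 2 gives (4) and (6). It also gives $\varepsilon^+\le e^{|\beta|}\tilde\varepsilon\le C(\varepsilon+|\alpha|)$.

To prove (3), let $\psi(w)=\min_tu(w+tg)$. Optimality of $\beta$ gives $|\langle\nabla A(z^+),g\rangle|\le\varepsilon^+$. So $z^+$ is within $C\varepsilon^+$ of the minimizer of $A$ on the search line. By the Lipschitz property of $u$ on bounded subsets of $V_H$,
$$
u^+\le\psi(\tilde z)+C\varepsilon^+\le\psi(z)+C(\varepsilon+|\alpha|).
$$
Finally, $|\langle\nabla A(z),g\rangle|\ge G(z)-\varepsilon\ge c_1u-\varepsilon$ for a constant $c_1>0$. If $\varepsilon\le c_1u/2$, then $\psi(z)^2\le(1-c)u^2$. Otherwise $\psi(z)\le u\le2\varepsilon/c_1$. Either case gives (3). ∎

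Since $u+\varepsilon\ge cE$ on $D_L$, inequality (5) with $\alpha=0$ recovers the known bound $E_k\le C/k$ for ordinary boosting.

## VI. Proofs of Theorems 1–4

For nonpositive degrees, write $b_k=-\alpha_k$ and $\theta_k=1+b_k$.

### Proof of Theorem 1

Enlarging the ensemble can leave a given sublevel set, so we first need an estimate valid on all of $V$. Let $\Phi=\log(1+R)$ for the exponential loss and $\Phi=R$ for the logistic loss. Replacing $R$ by $\Phi$ does not change the algorithm. The function $\Phi$ is positive and convex, with bounded gradient and Hessian. For $\theta\ge1$,
$$
\Phi(\theta z)\le\theta\Phi(z),\qquad\|\nabla\Phi(\theta z)-\nabla\Phi(z)\|\le C\log\theta.\tag{7}
$$

The first inequality follows from $1+\sum x_i^\theta\le(1+\sum x_i)^\theta$ for $x_i\ge0$. For the logistic loss, the second follows from the boundedness of $t\ell''(t)$. For the exponential loss, put $\pi_i(t)=e^{-tz_i}/(1+R(tz))$ and $\pi_0(t)=1/(1+R(tz))$. Then
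$$
t\pi_i'(t)=\pi_i\Big(\log\pi_i-\sum_{j=0}^m\pi_j\log\pi_j\Big)
$$
is bounded, and integration gives the second inequality.

Let $\Gamma=\max_{g\in S}|\langle\nabla\Phi,g\rangle|$. We claim that $\Gamma\ge c\min\{1,E\}$ on $V$. Where $\Phi\le2\Phi(0)$, this follows from Lemma 1(iii).

Elsewhere, put $T=\max_i(-z_i)$, so that $0<T\le\Phi(z)$. By Lemma 1(i), there is $w\in V$ with $w_H=z_H$ and $\|w\|\le CT$. The point $z'=z-w+(T+\|w\|)v$ is nonnegative and satisfies $\|z'-z\|\le CT$. Convexity gives
$$
\tfrac12\Phi(z)\le\Phi(z)-\Phi(0)\le\Phi(z)-\Phi(z')\le C\Gamma(z)\Phi(z),
$$
which proves the claim.

By (7) and the boundedness of $\nabla\Phi$, the squared slope at the start of the $k$th line search is at least $\Gamma(z_{k-1})^2-Cb_k$. Hence
$$
\Phi_k\le\theta_k\Phi_{k-1}-c\Gamma_{k-1}^2+C_0b_k.
$$
With $\Psi=\Phi+C_0$, this becomes
$$
\Psi_k\le\theta_k\Psi_{k-1}-c_0\min\{1,E_{k-1}\}^2.\tag{8}
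$$
Here $c_0$ and $C_0$ depend only on the sample, the dictionary and the loss. Dividing by $\Pi_k$ and summing gives $\sum_k\min\{1,E_{k-1}\}^2/\Pi_k<\infty$. The first assertion follows.

For the second, take the learners $\pm(\mathbf 1-2e_j)$, $j=1,2,3$, in $\mathbb R^3$. This dictionary is familiar from the study of AdaBoost's cycles [17]. Start at a multiple of $\mathbf 1$, which lies in $V$.

At a given round, order the normalized weights $e^{-z_i}/R(z)$ as $d_1\ge d_2\ge d_3$. Since $2d_1-1<1-2d_3$, Step 2 selects a learner that errs only on a lightest example. Re-scaling preserves the order. The line search then gives that example weight $1/2$ and preserves the ratio of the other two re-scaled weights.

It follows that the two largest weights have ratio at most 2 after every round. After round $k$, the logarithm of the ratio of largest to smallest weight is therefore at most $\log(1+2^{\theta_k})\le2\theta_k$. With $\theta_0=1$, we obtain
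$$
0<\beta_k=\tfrac12\log\frac{\tilde d_1+\tilde d_2}{\tilde d_3}\le\tfrac12\log2+\theta_k\theta_{k-1}\le2\theta_k\theta_{k-1}.
$$
Thus $\sum_k\beta_k/\Pi_k\le B:=2+2\sum_{k\ge0}1/\Pi_k$, whichever multiple of $\mathbf 1$ is used. Choose $z_0=-(B+1)\mathbf 1$. Then
$$
z_k/\Pi_k=z_0+\sum_{j\le k}\beta_jg_j/\Pi_j\le-\mathbf 1,
$$
so $R(z_k)\ge3e^{\Pi_k}\to\infty$. ∎

### Proof of Theorem 2

The proof has three steps.

*Step 1: the risk stays bounded.* Let $B$ be the value of $\Psi$ corresponding to $E=1$. Choose an integer $T$ with $(T-1)c_0>KB$. By Theorem 1, some $j\ge T$ has $\Psi_j\le B$.

For any such $j$, we have $\Pi_{j+T}\le K\Pi_j$, so (8) gives $\Psi_{j+t}\le KB$ for $0\le t\le T$. If $\Psi_{j+1},\dots,\Psi_{j+T-1}$ all exceeded $B$, then (8) would give
$$
\Psi_{j+T}\le KB-(T-1)c_0<0,
$$
which is impossible. So $\Psi$ returns to $(0,B]$ within $T$ rounds. Repeating the argument shows that all iterates lie in one set $D_L$. Since $\theta_k\le K$ for $k\ge2$, Lemmas 2 and 3 now apply with fixed constants.

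*Step 2: the margins on $N$ grow like $\Pi_k$.* Assume $N\neq\emptyset$, since otherwise this step is not needed. For a large constant $\kappa$, define
$$
\sigma'=-\log E,\qquad\sigma''=s-\kappa u,\qquad\sigma=\max\{\sigma',\sigma''\}\le s.
$$
The term $\kappa u$ reserves the margin that will be spent on repairing the hard core. We claim that one round with $b=-\alpha\ge0$ satisfies
$$
\sigma^+\ge\sigma+b(s-C_2).\tag{9}
$$

Let $C_1$ be a common constant for (3) and (4). They give
$$
(\sigma'')^+\ge\sigma''+bs+\big(\kappa(1-\rho)-C_1\big)u-C_1(1+\kappa)(\varepsilon+b).
$$
Fix $\kappa$ so large that $\kappa(\kappa(1-\rho)-C_1)\ge C_1(1+\kappa)$. Then
$$
(\sigma'')^+\ge\sigma''+b(s-C)\qquad\text{if }u\ge\kappa\varepsilon\text{ or }b\ge\varepsilon.\tag{10}
$$

If $\sigma''>\sigma'$, then $\kappa u<\log(1+u^2/\varepsilon)\le u^2/\varepsilon$. So $u>\kappa\varepsilon$, and (10) gives (9).

If $\sigma''\le\sigma'$, then $u^2/E\le\log(E/\varepsilon)\le\kappa u$. Hence
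$$
u\le\kappa E\le\kappa\varepsilon e^{\kappa u}\le C\varepsilon .
$$
When $b\ge\varepsilon$, this implies $\sigma\le s\le\sigma''+Cb$, and (10) again gives (9).

When $b<\varepsilon$, the line search and Lemma 2 give
$$
E^+\le\tilde E\le\varepsilon e^{-bs+Cb}+u^2+Cb\varepsilon .
$$
Here $b|s|\le\varepsilon|s|\le C$, so $e^{bs}\le1+Cb|s|\le C$. Also $|s|u^2\le C\varepsilon$. Therefore
$$
e^{bs}E^+\le\varepsilon+u^2+Cb\varepsilon\le E(1+Cb).
$$
Taking logarithms proves (9) in this last case.

Since $s\ge\sigma$, inequality (9) implies
$$
\sigma_k-C_2\ge\theta_k(\sigma_{k-1}-C_2).
$$
By Theorem 1, some $k_0$ has $\sigma_{k_0}\ge-\log E_{k_0}\ge C_2+1$. Thus $s_k\ge\Pi_k/\Pi_{k_0}$ for $k\ge k_0$, and $\varepsilon_k\le Ce^{-c\Pi_k}$ for all $k$.

*Step 3: the hard core.* Iterating (3) gives
$$
u_k\le\rho^ku_0+C\sum_{j=1}^k\rho^{k-j}(\varepsilon_{j-1}+b_j).
$$
The terms containing $\varepsilon_{j-1}$ with $j-1<k/2$ contribute $O(\rho^{k/2})$. The others have $\Pi_{j-1}\ge\Pi_k/K$ and contribute $O(e^{-c\Pi_k})$. Substituting into $E_k=u_k^2+\varepsilon_k$ completes the proof. ∎

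### Proof of Theorem 3

By Assumption 3 and the finiteness of $S$, whenever $u(z)$ is small enough,
$$
|\xi|+|\eta|\le C\|(\xi z+\eta g)_H\|\qquad(\xi,\eta\in\mathbb R,\ g\in S).\tag{11}
$$
If $E_k\to0$, we may apply this to $z_k-z_{k-1}=-\alpha_kz_{k-1}+\beta_kg_k$. For large $k$, Lemma 1(ii) then gives
$$
|\alpha_k|+|\beta_k|\le C(u_{k-1}+u_k).\tag{12}
$$

Suppose that $E_k=o((k\log k)^{-2})$. Then $|\alpha_k|+|\beta_k|=o(1/(k\log k))$. Since
$$
1+\|z_k\|\le(1+\|z_{k-1}\|)(1+|\alpha_k|+|\beta_k|),
$$
we obtain $\log(1+\|z_k\|)=o(\log\log k)$. In particular, $\|z_k\|\le\sqrt{\log k}$ for large $k$. As $N\ne\emptyset$, this forces $E_k\ge\ell(\sqrt{\log k})\ge ce^{-\sqrt{\log k}}$, a contradiction. ∎

### Proof of Theorem 4

Constants in this proof do not depend on $n$. Put $j=\lceil\sqrt n\rceil$ and $\lambda=n/\sqrt{\log n}$. The first $j-1$ rounds are ordinary AdaBoost, so $E_{j-1}\le C/\sqrt n$. At that point the margins are bounded on $H$ and at least $\frac12\log n-C$ on $N$. After multiplication by $\lambda$, we have $\log R\le C\lambda$, and the margins on $N$ are at least $\frac12n\sqrt{\log n}-C\lambda$.

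For a binary learner, an exact line search with step $\beta$ lowers $\log R$ by $\log\cosh\beta\ge|\beta|-\log2$. Since $R\ge R^*>0$,
$$
\sum_{k=j}^n|\beta_k|\le n\log2+C\lambda-\log R^*=O(n).
$$
For large $n$, it follows that
$$
\varepsilon_k\le\exp\big(-\tfrac14n\sqrt{\log n}\big)\qquad(j\le k\le n).\tag{13}
$$

Fix a small $\delta>0$. Since $\Psi_j\le C\lambda$, inequality (8) shows that $E_k\le\delta$ after $O(\lambda/\delta^2)=o(n)$ further rounds. The error then stays at most $\delta$.

In this region, write $w=z_H-z^*$. Optimality of $z^*$ gives $\sum_{i\in H} p_iw'_i=0$ for all $w'\in V_H$. Taylor expansion therefore yields
$$
A=\tfrac12R^*\|w\|_p^2\,(1+O(u)),\qquad\langle\nabla A,g\rangle=R^*\langle w,g_H\rangle_p+O(u^2).
$$
Hence $G^2\ge2R^*\gamma_H^2A(1-Cu)-C\varepsilon$. An AdaBoost round satisfies $R^+=\sqrt{R^2-G^2}\le R-G^2/(2R)$, and here $R\le R^*+\delta$. Thus
$$
E^+\le(1-\gamma_H^2+C\sqrt\delta)E+C\varepsilon .
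$$
Iterate this over the remaining $n-o(n)$ rounds and use (13). This gives $\limsup_n(E^{(n)})^{1/n}\le1-\gamma_H^2+C\sqrt\delta$. Let $\delta\to0$. ∎

## VII. Proofs of Theorems 5 and 6

### Proof of Theorem 5

By convexity, all iterates lie in $D_L$ with $L=\max\{R(z_0),R(0)\}$.

*Lower bounds.* Put $\tau=s+\kappa u$, with $\kappa(1-\rho)$ at least the constant in (6). Since $u$ is bounded, (3) and (6) give
$$
\tau^+\le(1-\alpha)\tau+C_3(\varepsilon+\alpha).
$$
Let $x=e^{\tau-C_3}$. Then $x\asymp1/\varepsilon$ and $x\ge c$, so
$$
x_k\le x_{k-1}^{1-\alpha_k}(1+C/x_{k-1})\le x_{k-1}^{1-\alpha_k}+C_4.\tag{14}
$$
Thus $\max\{1,x_k\}$ increases by at most $C_4$ per round, and $E_k\ge\varepsilon_k\ge c/k$.

Now let $\alpha_k\asymp k^{-q}$, and put $r_k=k^{-q}\log k$ and $y_k=M/r_k$ with $M\ge1$. Beyond an index $k_0$ independent of $M$, the sequence $y_k$ increases, exceeds $k^{q/2}$, and satisfies
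$$
y_k-y_k^{1-\alpha_k}\ge y_k\big(1-k^{-q\alpha_k/2}\big)\ge cM.
$$
Choose $M$ so that $cM\ge C_4$ and $x_{k_0}\le y_{k_0}$. Induction in (14) gives $x_k\le y_k$, and hence $E_k\ge cr_k$.

*Upper bound.* In round $k$, Lemma 2 gives $\tilde\varepsilon\le\varepsilon e^{\alpha_k(s+C)}$. If $\varepsilon\ge k^{-4}$, this is at most $\varepsilon(1+Cr_k)$. Otherwise, once $\alpha_k\le1/2$, it is at most $C\sqrt\varepsilon\le Cr_k^2$. Together with $\tilde u\le u+C\alpha_k$, this gives
$$
\tilde E\le E+Cr_k(u+\varepsilon)+Cr_k^2 .
$$
Insert this into (5) and absorb the middle term by Young's inequality. For large $k$ we obtain
$$
E_k\le E_{k-1}-cE_{k-1}^2+Cr_k^2 .
$$

We prove $E_k\le Mr_k$ by induction, for a large constant $M$. If $E_{k-1}\le Mr_k/2$, the step is immediate. Otherwise, $r_{k-1}-r_k\le Cr_k/k\le Cr_k^2$ gives
$$
E_k\le Mr_k+\big(CM-cM^2/4+C\big)r_k^2\le Mr_k .\qquad∎
$$

### Proof of Theorem 6

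Let $\hat z_k$ be the result of an ordinary boosting round from $z_{k-1}$ along $g_k$. By (5),
$$
E_k\le\hat E_k\le E_{k-1}-c(u_{k-1}+\varepsilon_{k-1})^2.\tag{15}
$$
Hence $E_k\le C/k$. From now on $k$ is large, so that $s_k\ge c\log k\ge1$. Put $h_k=\varepsilon_ks_k$.

*Upper bound.* The gradient $\nabla R(z_k)$ is orthogonal to $P_k=\mathrm{Span}\{z_{k-1},g_k\}$, which contains $z_k$. By Lemma 2,
$$
\langle\nabla A(z_k),z_k\rangle=-\langle\nabla\varepsilon(z_k),z_k\rangle=\varepsilon_k(s_k+O(1)).\tag{16}
$$
Lemma 1(ii) now gives $u_k\ge c\varepsilon_k\log k$. Also $u_k\ge u_k^2\log k$, because $u_k\le C/\sqrt k$. Thus $u_k\ge cE_k\log k$. By (15),
$$
1/E_{k+1}\ge1/E_k+c\log^2k,
$$
and summation gives $E_k\le C/(k\log^2k)$.

*Lower bound.* By (12), $\alpha_k\to0$, so $z_k$ and $g_k$ also span $P_k$. Write $\hat z_k-z_k=\xi z_k+\eta g_k$. By (11), $|\xi|+|\eta|\le C(u_k+\hat u_k)$. Convexity of $A$, the orthogonality above and (16) give
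$$
u_k^2-\hat u_k^2\le-\langle\nabla A(z_k),\hat z_k-z_k\rangle=\langle\nabla\varepsilon(z_k),\xi z_k+\eta g_k\rangle\le Ch_k(u_k+\hat u_k).
$$
So $u_k\le\hat u_k+Ch_k$. Applying (3) to $\hat u_k$, we obtain
$$
u_k\le\rho u_{k-1}+C(h_{k-1}+h_k).\tag{17}
$$
Moreover, Lemma 2, the Lipschitz property of $s$, and (12) give
$$
|s_k-s_{k-1}|\le Cs_{k-1}(u_{k-1}+u_k).\tag{18}
$$

The upper bound already proved implies $h_k\le C/(k\log k)$. By (17), $u_k\le C/(k\log k)$ as well. Then (18) gives $s_k\le C(\log k)^C$, and a second use of (18) gives $s_k-s_{k-1}\to0$. Consequently $h_k/h_{k-1}\to1$, and dividing (17) by $h_k$ shows that $u_k\le Ch_k$.

Inequality (18) now reads $|s_k-s_{k-1}|\le Cs_k^2e^{-s_k}$. By the mean value theorem, $e^{s_k}/s_k^2$ has bounded increments, so $e^{s_k}\le Cks_k^2$. This implies $s_k\le C\log k$, and therefore
$$
E_k\ge e^{-s_k}\ge\frac c{k\log^2k}.\qquad∎
$$

## VIII. Conclusion and further discussions

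The re-scale operator of [1] is enough to remove the $1/k$ barrier of boosting, provided it enlarges the ensemble. On nondegenerate mixed samples, shrinking cannot improve the order, and greedy re-scaling gains only logarithms. A fixed negative schedule attains the optimal all-round rate $(k\log k)^{-2}$, and about $\log_2k$ doublings make the best iterate converge geometrically on every sample. Two remarks delimit these conclusions.

**Remark 1.** The rates are for a fixed sample, as are the $1/k$ bounds in [6], [7]. Our proof guarantees acceleration only after the error has fallen below the sample-dependent level $e^{-C_2-1}$, and we claim no polynomial bound on that waiting time. Positive degrees remain useful for a different purpose, namely comparison bounds that do not depend on the conditioning of the sample. Whether re-scaling alone can make the waiting time polynomial in natural condition numbers is open.

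**Remark 2.** All the results concern the empirical risk. They show that $O(\log(1/\delta))$ rounds, and hence as many weak learners, suffice to fit any given sample to accuracy $\delta$. They do not show that negative degrees improve prediction. Shrinking also acts as regularization, so the best sign for generalization may differ from the best sign for optimization.
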